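# The Worst-Case Cost of Coarse Game Trees in General-Sum Strategy Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical game-theoretic analysis (EGTA) grows a game model by adding best responses to mixtures of the strategies found so far. A tree-structured model can also recombine these responses across its information sets. We determine how much this helps in the worst case. We study two-player general-sum games in which each player makes a private move, observes one of $K$ signals, and moves again, with action sets of constant size. A coarse model groups the signals into at most $k$ cells. For every family $\mathcal M$ of such models with $k+\ln|\mathcal M|$ below a small constant fraction of $K$, we construct a game with $O(K^2)$ leaves on which reaching a fixed small regret takes $\exp(\Omega(K/(k+\ln|\mathcal M|)))$ iterations. The bound holds with high probability from random initial strategies, provided responses are near-optimal wherever they are added. It covers every meta-strategy solver, even one that knows the game and chooses models from $\mathcal M$ adaptively. With $k$ equal cells and exact responses, the Nash solver needs only $\exp(O(K/k))$ iterations, so the exponent is tight when $\ln|\mathcal M|=O(k)$. In particular, there are games on which every normal-form solver needs $2^{\Omega(K)}$ iterations while the full tree model needs a constant number.

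## 1 Introduction

*Empirical game-theoretic analysis* (EGTA) studies a game through a model built on a restricted set of strategies (Wellman et al., 2024). In the *policy-space response oracles* (PSRO) framework of Lanctot et al. (2017), this set grows in iterations. A *meta-strategy solver* (MSS) selects a mixture of known strategies, and an oracle returns a best response to it. Each response may require a full reinforcement-learning run, so the number of iterations is a central measure of cost.

There are two established ways to try to reduce this number. One is to design a better MSS (Wang et al., 2022). The other is to change the model. Konicki et al. (2022) proposed *tree-exploiting PSRO* (TE-PSRO), whose model is a game tree retaining some of the true game's chance events. Such a model can follow one response after one observation and a different response after another. Their experiments found faster convergence as more events were retained, and their theory addressed payoff estimation. This leaves two questions about exploration. Can a sufficiently good MSS replace the tree? If not, how much of the tree must be kept?

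We answer both questions for the worst case of two-player general-sum games with two moves per player, action sets of constant size, and $K$ possible observations per player. The lower bounds assume random initial strategies and responses that are near-optimal wherever they are added. They concern a small absolute constant $\varepsilon_0$ of regret.

No MSS can replace the tree. We construct a game of polynomial size on which normal-form PSRO needs $2^{\Omega(K)}$ iterations before its model contains any $\varepsilon_0$-equilibrium. The MSS may know the whole game, use unlimited computation, request any number of responses per iteration, and break all ties. On the same game, TE-PSRO with the full tree and exact responses needs $O(1)$ iterations.

Nor does a small amount of structure suffice. Suppose an observation consists of $r=\log_2K$ binary chance events, of which the model retains $j$. For $j=0$, and whenever $2^j\ge j\ln r$, the worst-case number of iterations is
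$$2^{\Theta(2^{\,r-j})}.$$
This holds even if the analyst chooses which events to retain after seeing the game. A polynomial guarantee requires retaining all but $\log_2r+O(1)$ of them.

*Outline.* §2 defines the games and the exploration process, and reviews earlier bounds. §3 constructs a game in which best responses can only creep along an exponentially long path. §4 states the upper and lower bounds for coarse models. §5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Two-Stage Extensive-Form Games

**Tree structure.** A *two-stage game* has two players and a set $Q$ of $K$ *questions*. Play has three steps.

1. Each player privately chooses a *header*, from at most $H$ options.
2. Nature draws one question for each player, together with some hidden data. The distribution may depend on both headers.
3. Each player sees only her own question and chooses an *answer*, from at most $A$ options.

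Payoffs lie in $[0,1]$. Such a game has perfect recall, and each player has at most $1+HK$ information sets.

**Strategies and regret.** A *continuation* assigns an answer to every question. A pure strategy consists of a header and a continuation. A player's *regret* at a mixed profile is the most she can gain by deviating in the true game. The profile is an *$\varepsilon$-equilibrium* if both regrets are at most $\varepsilon$.

### 2.2 Strategy Exploration in EGTA

**Coarse models.** The coarsening procedure of Konicki et al. (2022) removes an observed chance event by merging information sets and taking the product of their action sets. Accordingly, a *model* is a partition of $Q$ into *cells*. The player chooses a header, learns the cell containing her question, and selects a policy for that cell from a menu. The one-cell model is the normal form, and the $K$-cell model is the full tree.

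For example, suppose there are two questions and the oracle has found the continuations $(L,L)$ and $(R,R)$ under some header. The normal form offers only these two. The two-cell model also offers $(L,R)$ and $(R,L)$.

**Runs.** We define exploration permissively, so that one lower bound covers many algorithms. Fix a family $\mathcal M$ of models and a tolerance $\eta\ge0$. Each player keeps an *archive* of continuations for each header. A pure strategy with header $h$ is *available* if, for some model in $\mathcal M$, its continuation agrees on each cell with some continuation archived under $h$.

**Definition 1.** A *run* starts with empty archives, which grow in only two ways.

- At the start and in each iteration, each player may archive one fresh, uniformly random continuation under each header.
- In each iteration, the solver selects any collection of mixtures of each player's currently available strategies. For any selected mixture $\sigma$ and any header $h$, the other player may archive under $h$ any *$\eta$-accurate* continuations. A continuation is $\eta$-accurate if, when it is played with $h$ against $\sigma$, changing one answer raises the expected payoff by at most $\eta/K$.

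All choices may depend on the true game and on the random draws.

An exact best response is $0$-accurate under its own header. The definition also permits adding near-optimal play under the other headers, that is, at information sets that the response itself does not reach. Payoffs are known exactly, so our lower bounds do not rely on estimation error.

**Earlier bounds.** With the Nash MSS, normal-form PSRO is the double oracle algorithm of McMahan et al. (2003). Its full-tree versions terminate after linearly many expansions (Bošanský et al., 2014; McAleer et al., 2021). Konicki et al. (2022, 2025) study intermediate models experimentally.

The closest lower bounds are those of Zhang and Sandholm (2024). They give trees of size polynomial in $n$ on which double oracle takes $2^{\Omega(n)}$ iterations to reach regret of order $1/n$. These examples need an adversarial initialization and an adversarial choice among equilibria of the model. The authors ask whether exponential behavior on trees survives the removal of any adversarial assumption. Corollary 1 below removes all of them for general-sum games.

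A recent preprint (arXiv:2612.39194) shows that every MSS is slow on Zhang and Sandholm's bigger-number game. That game is compact as a state graph, but its unrolled tree is exponentially large. Zhang et al. (2026) construct zero-sum matrix games that slow down a given MSS while another MSS is fast. We know of no earlier lower bound for models of intermediate coarseness.

## 3 The Relay Game

In the *relay game*, strategies encode positions on a long path. A player moves ahead of an opponent who is concentrated near one position. She moves behind an opponent who is slightly dispersed, and returns to the start against one who is more dispersed. The middle regime prevents an equilibrium in which moving ahead and returning balance each other.

This three-regime design adapts the fixed-point construction of Hirsch et al. (1989). Rubinstein (2016) encoded the vertices of such a path by an error-correcting code. Declaring a header and then being examined on one random bit is a device of Zhang and Sandholm (2024). Our additional task is to control the response to *every* mixture, under *every* header.

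### 3.1 Positions and Words

Let $n$ be large and let $\alpha$ be a primitive element of $\mathbb F_{2^n}$. Let $M$ be the matrix of multiplication by $\alpha$ in the basis $1,\alpha,\dots,\alpha^{n-1}$. Since $M$ is a companion matrix, every row of $M$ and of $M^{-1}$ has at most two nonzero entries. Write $S(b,e)$ for the support of row $b$ of $M^e$. For $|e|\le17$ we have $1\le|S(b,e)|\le w:=2^{17}$.

Put $P=\lfloor e^{n/20000}\rfloor$ and $v_p=M^pv_0$. Choose $v_0\in\{0,1\}^n$ so that the Hamming distances satisfy
$$0.49n\le\operatorname{dist}(v_p,v_{p'})\le0.51n\qquad(-20\le p<p'\le P+20).\tag{1}$$
Such a word exists. For uniform $v_0$, each difference $(\alpha^p-\alpha^{p'})v_0$ is uniform. By Hoeffding's inequality, (1) then fails with probability at most $(P+41)^2e^{-n/5000}<1$.

A *frame* is an integer interval $[F,F+15]$ with $F$ a multiple of 8. Every set of integers of diameter at most 8 lies in a frame.

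### 3.2 Moves and Payoffs

**Headers.** A header is either *reset* or a triple $(f,\mu,a)$, where
$$f\in\{0,8\},\qquad\mu\in\{+,-\},\qquad a\in J:=\{-2,\dots,17\}.$$
We call $\mu=+$ *forward* and $\mu=-$ *backward*. The intended meaning is that the opponent lies in a frame starting at some $F\equiv f\pmod{16}$, and the player stands at $F+a$. The *residue* $\rho$ of the header is $(f+a)\bmod16$. Reset has residue 0. There are 81 headers.

**Answers.** The questions are the $n$ coordinates. An answer to question $b$ consists of a *flag* in $\{0,1,2\}$ and a *table*. The table contains a bit $z_{a'}$ for each $a'\in J$. For each $a'\in J$ and $s\in\{0,\dots,15\}$, it also contains witness bits $z_{a',s,b'}$, indexed by $b'\in S(b,a'-s)$, whose sum modulo 2 must equal $z_{a'}$. The number of answers is bounded by an absolute constant.

A player with header $(f,\mu,a)$ *shows* the bit $z_a$. A question is *flagged* if its flag is nonzero. Under reset the answer is ignored: the player shows $v_0(b)$ and has no flags.

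The *true table for $F$* sets $z_{a'}=v_{F+a'}(b)$ and $z_{a',s,b'}=v_{F+s}(b')$. It is legal because $v_{F+a'}=M^{a'-s}v_{F+s}$.

**Costs.** We use the absolute constants
$$\delta=\frac1{100w},\quad\kappa=\frac{\delta^2}3,\quad\theta=\frac{\kappa\delta}{12},\quad\beta=\frac\theta{10^5},\quad\beta'=\frac{\beta\kappa}{1000},\quad\gamma=\frac{\beta'\kappa^2\theta}{20},\quad\varepsilon_1=\frac{\gamma\kappa\theta}{10}.$$

Let $x$ be a pure strategy with header $(f,\mu,a)$. Let $y$ be a pure strategy of the opponent, with residue $\rho$, and put $s=(\rho-f)\bmod16$. Define three statistics.

- $\operatorname{mis}_b(x,y)$ is the probability that the bit $z_{a',s,b'}$ in $x$'s table at $b$ differs from the bit $y$ shows at $b'$. Here $a'$ is uniform in $J$, and $b'$ is then uniform in $S(b,a'-s)$.
- $g(y)$ is the fraction of questions that $y$ flags.
- $\chi(y)=1-2\operatorname{dist}(\text{word shown by }y,\;v_\rho)/n$ if $\rho\in\{0,1\}$, and $\chi(y)=0$ otherwise.

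The *defect* and the *target* are
$$d_b=\operatorname{mis}_b(x,y)+\frac{g(y)}\kappa,\qquad t=\begin{cases}s+2,&\mu=+,\\ s-2+2\chi(y),&\mu=-.\end{cases}$$
The cost of $x$ at question $b$ is
$$\operatorname{cost}_b(x,y)=\begin{Bmatrix}2d_b-\theta&\text{if }\mu=+\\ d_b&\text{if }\mu=-\end{Bmatrix}+\beta(a^2-2at)+\beta'\psi_b,\tag{2}$$
where $\psi_b$ equals $0$, $\kappa-d_b$, or $a-t+0.8$ according as $x$'s flag at $b$ is 0, 1, or 2. A resetting player has cost $2\theta$ at every question.

Write $\operatorname{cost}(x,y)$ and $d(x,y)$ for the averages over $b$. All these quantities extend to mixtures by taking expectations.

The first term of (2) selects the regime, and the second selects the position. The statistic $\chi$ stops backward motion at the start of the path. The third term rewards a player for flagging an answer that is unreliable or lies too far back. Flags in turn raise the opponent's defect, so a corrupted strategy cannot serve as a shortcut.

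**The tree.** After the headers are chosen, Nature secretly names one player, uniformly at random, as the *reader*, and asks her a uniform question $b$. The cost (2) is an affine function of the three statistics. Its coefficients are bounded and are determined by the two headers and the reader's answer. Each statistic is the mean of a variable in $[-1,1]$ obtained by asking the opponent one question.

Nature picks one of the three statistics uniformly and asks the opponent the corresponding question. The terminal cost is the constant term plus three times the sampled term, so its expectation is (2). If the reader resets, the opponent's question is uniform and the terminal cost is $2\theta$.

Terminal costs are bounded in absolute value by a constant $B$. The reader receives $\frac12-\text{cost}/(2B)$ and the other player receives 0. This is a symmetric two-stage game with $O(n^2)$ leaves, in which $x$ earns $\frac14-\operatorname{cost}(x,y)/(4B)$ against $y$.

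### 3.3 Slow Progress and Absence of Equilibria

A pure strategy is *honest at position* $p\in\{0,\dots,P\}$ if it shows $v_p$ and has residue $p\bmod16$. Every resetting strategy is honest at 0. A pure strategy $y$ is *spoiled* if $g(y)\ge\kappa$. A strategy has *level $\ell$* if it is spoiled or is honest at a position at most $\ell$.

**Proposition 1.** *Let $\sigma$ be a mixture of strategies of level $\ell\le P-17$, and let $x$ be a pure strategy with any header. Suppose that, given this header, each answer of $x$ minimizes $\operatorname{cost}_b(\cdot,\sigma)$ to within $\gamma$. Then $x$ has level $\ell+17$.*

**Proposition 2.** *If both players use mixtures of strategies of level $P$, then one of them can lower her cost by more than $\varepsilon_1$.*

## 4 The Cost of Coarseness: Theoretical Results

We first give an upper bound. It is a weighted form of the counting argument used for full-tree double oracle methods.

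**Proposition 3.** *Consider any two-stage game and a fixed model whose cells have at most $L$ questions. Start from one pure strategy per player. In each iteration, compute a Nash equilibrium of the game restricted to the available strategies, and archive an exact best response for each player. Then at most $2H+2H^2A^L/\varepsilon$ iterations produce a profile that is not an $\varepsilon$-equilibrium of the true game.*

Our main result shows that the exponential dependence on cell size cannot be avoided by a better solver or by a better choice within a family of models.

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ and $A$ with the following property. Let $|Q|=K$, and let $\mathcal M$ be a nonempty family of partitions of $Q$ into at most $k$ cells. Suppose that*
$$R:=\frac K{k+\ln|\mathcal M|}\ge\frac1c.$$
*Then there is a symmetric general-sum two-stage game on $Q$, with 81 headers, at most $A$ answers per question, and $O(K^2)$ leaves, for which the following holds with probability at least $1-e^{-cK}$ over the random continuations. In every run with models $\mathcal M$ and tolerance $\varepsilon_0$, no profile of mixtures of available strategies is an $\varepsilon_0$-equilibrium during the first $\lfloor e^{cR}\rfloor$ iterations.*

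The proof replaces each question of the relay game by a block of copies that every model in $\mathcal M$ divides almost proportionally among its cells. Recombining strategies along cells then has almost the same effect as mixing them. Propositions 1 and 2 already cover all mixtures.

Taking $\mathcal M$ to contain only the one-cell model gives the following separation.

**Corollary 1.** *For all large $K$, there is a general-sum two-stage game with bounded action sets and $O(K^2)$ leaves on which normal-form PSRO, with exact responses and uniformly random initial pure strategies, needs $2^{\Omega(K)}$ iterations to reach an $\varepsilon_0$-equilibrium, with probability $1-e^{-\Omega(K)}$. This holds for every MSS and all tie-breaking. On the same game, the method of Proposition 3 with the full tree reaches an $\varepsilon$-equilibrium in $O(1/\varepsilon)$ iterations.*

The lower bound covers double oracle, fictitious play, and every other rule for weighting earlier responses. Its exponent is optimal up to a constant, since there are only $2^{O(K)}$ pure strategies. Large supports are not the cause: some equilibrium has support of size $O(K)$ (Koller and Megiddo, 1996).

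Next let $Q=\{0,1\}^r$, so that a question consists of $r$ binary chance events. Retaining $j$ of them gives $2^j$ cells of size $2^{r-j}$, and there are at most $r^j$ ways to choose them. Proposition 3 and Theorem 1 yield the following bounds.

**Corollary 2.** *Consider two-stage games on $\{0,1\}^r$ with the action bounds of Theorem 1, and models that retain $j$ events.*

1. *On every such game, each of these models reaches an $\varepsilon_0$-equilibrium in $\exp(O(2^{r-j}))$ iterations by the method of Proposition 3.*
2. *If $2^j+j\ln r\le c\,2^r$, then on some such game, with high probability, every run with these models and tolerance $\varepsilon_0$ needs more than $\exp\!\big(c\,2^r/(2^j+j\ln r)\big)$ iterations.*

The exponents agree up to a constant factor when $2^j\ge j\ln r$, which includes $j=0$. The worst-case number of iterations is polynomial in $K$ exactly when $j\ge r-\log_2r-O(1)$.

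Theorem 1 also covers models in which the next retained event depends on earlier outcomes. These are decision trees, and at most $(4r)^k$ of them have $k$ or fewer leaves. For this family $R=\Omega(K/(k\log r))$.

Some restriction on $\mathcal M$ is necessary. After $O(\log K)$ random continuations have been archived, every answer appears at every question with high probability. If all partitions into that many cells were allowed, every pure strategy would then be available.

## 5 Conclusions and Future Work

In general-sum games, tree structure can give strategy exploration an exponential advantage that no meta-strategy solver recovers. For two-stage games with bounded action sets, the worst-case exponent is proportional to the number of observations merged into one information set, in the ranges given in §4. The gains from lightly structured models observed by Konicki et al. (2022) therefore do not extend to a polynomial guarantee.

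Our constants are far from practical, and the results say nothing about zero-sum games or typical instances. The lower bound also leaves out two mechanisms: oracles that optimize something other than payoff against a mixture, and methods that archive recombined strategies and recombine them again along other partitions. It would be useful to know whether either one allows fast exploration with small models.

## Appendix A: Omitted Proofs

We use Hoeffding's (1963) inequality in the following form. The mean of $m$ independent $[0,1]$-valued variables, or of $m$ draws without replacement from a $[0,1]$-valued population, deviates from its expectation by at least $\xi$ in a given direction with probability at most $e^{-2m\xi^2}$.

### A.1 Proofs for Section 3

A frame *carries* a mixture $\sigma$ if $\sigma$ gives probability at least $1-\delta$ to strategies that are honest at positions in that frame. For $p\ge0$, define
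$$\tau_+(p)=p+2,\qquad\tau_-(p)=\begin{cases}p,&p\le1,\\p-2,&p\ge2.\end{cases}$$
If some frame carries $\sigma$, let $W_0$ be the leftmost one. Let $m_\mu(\sigma)$ be the expectation of $\tau_\mu(p)$ under $\sigma$, conditioned on the strategy being honest at a position $p\in W_0$. Then $m_-(\sigma)\ge0$ and $2\le m_+(\sigma)-m_-(\sigma)\le4$.

**Lemma 1.** *Let $\sigma$ be a mixture of strategies of level $\ell\le P$. Let $x$ have header $(f,\mu,a)$ and satisfy $d(x,\sigma)\le\delta^2$. There is an integer $F\equiv f\pmod{16}$, with $-15\le F\le\ell$, such that:*

*(a) $\sigma$ gives probability at least $1-d(x,\sigma)/\delta$ to strategies honest in $[F,F+15]$, so this frame carries $\sigma$;*

*(b) the word shown by $x$ is at distance less than $n/5$ from $v_{F+a}$;*

*(c) the expected target $t$ of $x$ against $\sigma$ satisfies $|F+t-m_\mu(\sigma)|\le0.05$ and $-2.5\le t\le17$.*

*Proof.* By Markov's inequality, the strategies $y$ with $d(x,y)<\delta$ have probability at least $1-d(x,\sigma)/\delta$. Such a $y$ is not spoiled, since a spoiled strategy causes defect at least 1. So $y$ is honest at some $p\le\ell$. Put $F=p-s$, where $s=(p-f)\bmod16$.

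Suppose $x$'s table at $b$ has $z_{a'}\ne v_{F+a'}(b)$ for some $a'$. The bit $v_{F+a'}(b)$ is the sum of $v_p(b')$ over $b'\in S(b,a'-s)$. Hence some witness bit differs from the bit shown by $y$, and
$$\operatorname{mis}_b(x,y)\ge\frac1{20w}=5\delta.\tag{3}$$
Since $d(x,y)<\delta$, this happens at fewer than $n/5$ questions. That proves (b).

If two such strategies $y$ gave different values $F$ and $F'$, the word formed by $x$'s bits $z_0$ would be within $n/5$ of both $v_F$ and $v_{F'}$. This contradicts (1). So they all give the same $F$, which proves (a).

For (c), write $t(y)$ for the target against $y$. It always lies in $[-4,17]$. If $y$ is honest at $p$, then $\chi(y)=1$ when $p\le1$, and $|\chi(y)|\le0.02$ otherwise, by (1). So for $p\in[F,F+15]$,
$$|F+t(y)-\tau_\mu(p)|\le0.04\qquad\text{and}\qquad t(y)\ge-2.04.$$
The second inequality and (a) give $t\ge-2.5$.

Now condition on $y$ being honest in $[F,F+15]\cap W_0$, an event of probability at least $1-2\delta$. This moves the mean of $t(y)$ by at most $42\delta$. It moves the mean defining $m_\mu(\sigma)$ by at most $30\delta$, since $\tau_\mu$ varies by at most 15 on $W_0$. Thus $|F+t-m_\mu(\sigma)|\le0.04+72\delta\le0.05$. ∎

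**Proof of Proposition 1.** We may assume that $x$ neither resets nor is spoiled. Let its header be $(f,\mu,a)$. All defects and targets below are taken against $\sigma$.

At an unflagged question, switching to flag 1 changes the cost by $\beta'(\kappa-d_b)$. Hence $d_b\le\kappa+\gamma/\beta'\le2\kappa$ there. Some question is unflagged, so $g(\sigma)/\kappa\le2\kappa$. It follows that $d_b\le1+2\kappa$ at every question. Less than a fraction $\kappa$ of the questions are flagged, so
$$d(x,\sigma)\le3\kappa=\delta^2.$$
Let $F$ be given by Lemma 1.

Fix any question $b$. The true table for $F$ has no mismatch against strategies honest in $[F,F+15]$, so it has $\operatorname{mis}_b\le\delta$. By (3), a table with $z_a\ne v_{F+a}(b)$ has $\operatorname{mis}_b\ge5\delta(1-\delta)\ge4\delta$. Whatever the flag, the coefficient of $\operatorname{mis}_b$ in (2) is at least $1/2$. Such a table is therefore suboptimal by at least $3\delta/2>\gamma$. So $x$ shows exactly $v_{F+a}$. Its residue is $(F+a)\bmod16$, and $F+a\le\ell+17$.

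It remains to check that $F+a\ge0$. At an unflagged question, switching to flag 2 changes the cost by $\beta'(a-t+0.8)$. Hence $a\ge t-0.9$. By Lemma 1(c),
$$F+a\ge m_\mu(\sigma)-0.95>-1.$$
Since $F+a$ is an integer, $x$ is honest at $F+a$. ∎

Call a pure strategy *$\gamma$-optimal* against $\sigma$ if its cost is within $\gamma$ of the minimum over all strategies. Let $d^*(\sigma)$ be the minimum of $d(x,\sigma)$ over non-resetting $x$. The defect depends on $x$ only through $f$ and the tables, so this minimum is attained for each choice of $\mu$.

**Lemma 2.** *Let $\sigma$ be a mixture of strategies of level $P$. Let $x$ have level $P$ and be $\gamma$-optimal against $\sigma$.*

*(a) If $x$ is forward, then $d^*(\sigma)\le1.1\theta$. If $x$ is backward, then $d^*(\sigma)\ge0.9\theta$. If $x$ resets, then $d^*(\sigma)\ge1.9\theta$.*

*(b) The strategy $x$ is honest, and $g(x)\le\kappa\theta/10$.*

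*(c) If $x$ has header $(f,\mu,a)$, then some frame carries $\sigma$, and the position of $x$ is within $0.65$ of $m_\mu(\sigma)$.*

*Proof.* We have $|a^2-2at|\le1000$ and $|\psi_b|\le2/\kappa$. Thus $|\beta'\psi_b|\le\beta/500$, and the last two terms of (2) total at most $\theta/50$ in absolute value. The main term of $x$'s cost is $2d-\theta$, $d$, or $2\theta$, where $d=d(x,\sigma)$. By $\gamma$-optimality, it is at most
$$\min\{2d^*-\theta,\;d^*,\;2\theta\}+\theta/10.$$
Together with $d\ge d^*$, this gives (a). It also gives $d\le3\theta$ when $x$ does not reset.

Part (b) is immediate for reset, so let $x$ have header $(f,\mu,a)$. Since $3\theta\le\delta^2$, Lemma 1 supplies $F$.

By Lemma 1(c), some element of $J$ lies within $1/2$ of $t$. Replace $a$ by that element and keep all answers. The defect is unchanged, so $\gamma$-optimality gives
$$(a-t)^2\le\frac14+\frac1{250}+\frac\gamma\beta\le0.36.\tag{4}$$

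Next compare $x$ with a strategy that has the same header, has no flags, and minimizes each $d_b$. Call these minima $d_b^\circ$. Using the true table for $F$, Lemma 1(a), and $g(\sigma)/\kappa\le d$, we get
$$d_b^\circ\le\frac{3\theta}\delta+3\theta\le\frac\kappa2.$$
The excess cost of $x$ over this strategy is nonnegative at unflagged questions. At a question with flag 1, it is at least
$$(d_b-d_b^\circ)+\beta'(\kappa-d_b)\ge\beta'(\kappa-d_b^\circ)\ge\beta'\kappa/2.$$
At a question with flag 2, it is at least $0.2\beta'\ge\beta'\kappa/2$, by (4). Hence $g(x)\le2\gamma/(\beta'\kappa)=\kappa\theta/10$.

In particular, $x$ is not spoiled, so it is honest. By Lemma 1(b) and (1), its position is $F+a$. Part (c) now follows from (4) and Lemma 1(c). ∎

**Proof of Proposition 2.** Suppose neither player can lower her cost by more than $\varepsilon_1$ at $(\sigma_1,\sigma_2)$. Call a strategy in a player's support *good* if it is $\gamma$-optimal against the other player's mixture. By Markov's inequality, each player gives probability at most $\varepsilon_1/\gamma=\kappa\theta/10$ to strategies that are not good. Good strategies are honest, by Lemma 2.

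Consequently, whenever $m_\mu(\sigma_i)$ is defined, it lies within $0.01$ of a weighted average of $\tau_\mu(p)$ over positions $p$ of player $i$'s good strategies.

*Case 1: the good positions of some player, say player 1, lie in one frame.* Consider a reader who uses the true tables for this frame and the matching $f$. Her defect is at most $\theta/10$ against each good strategy, by Lemma 2(b), and at most $2/\kappa$ against any strategy. Hence $d^*(\sigma_1)\le0.3\theta$.

By Lemma 2, all good strategies of player 2 are forward and stand within $0.65$ of $m_+(\sigma_1)$. Their positions therefore lie in one frame, and the same argument applies with the players exchanged. It follows that
$$m_+(\sigma_2)\ge m_+(\sigma_1)-0.65+2-0.01>m_+(\sigma_1).$$
Symmetrically, $m_+(\sigma_1)>m_+(\sigma_2)$, a contradiction.

*Case 2: neither player's good positions lie in one frame.* Player 1 then has a good strategy that does not reset. By Lemma 2(c), the positions of all such strategies have diameter at most $5.3$, so they lie in one frame. Hence she also has a good resetting strategy. By Lemma 2(a), she has no good forward strategy.

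Each of her good positions is thus either 0 or within $0.65$ of $m_-(\sigma_2)$. They do not all lie in $[0,15]$, so $m_-(\sigma_2)>15$. Every good position $p$ of player 1 therefore satisfies $\tau_-(p)\le m_-(\sigma_2)-1.35$. The same reasoning applies to player 2, so $m_-(\sigma_1)$ is defined as well. We obtain both $m_-(\sigma_1)<m_-(\sigma_2)$ and $m_-(\sigma_2)<m_-(\sigma_1)$, a contradiction. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 3.** Fix a player. For a header $h$ and a cell $C$, let $\omega(h,C)$ be the probability that her question lies in $C$, maximized over the opponent's header. Then $\sum_{h,C}\omega(h,C)\le H^2$. The *menu* at $(h,C)$ is the set of restrictions to $C$ of continuations archived under $h$. The potential
$$\Phi=\sum_{h,C}\omega(h,C)\,|\operatorname{menu}(h,C)|$$
never decreases and is at most $H^2A^L$.

Suppose her regret exceeds $\varepsilon$, and let her best response have header $h$. The archive under $h$ may be empty, but this happens at most $H$ times.

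Otherwise, call a cell *new* if the response's restriction to it is absent from the menu. Some available strategy with header $h$ agrees with the response on all other cells. That strategy earns at most her payoff in the restricted equilibrium. So her question falls in a new cell with probability greater than $\varepsilon$, and $\Phi$ rises by more than $\varepsilon$. Summing over both players gives the bound. ∎

**Proof of Theorem 1.** Put $\varepsilon_0=\eta=\varepsilon_1/(36B)$ and $T=\lfloor e^{cR}\rfloor$. The constant $c$ is taken sufficiently small in terms of $\eta$.

*Step 1: balanced blocks.* Let $D=\lceil2(k+\ln|\mathcal M|)/\eta^2\rceil$. Call a $D$-element set $Y\subseteq Q$ *balanced* if
$$\left|\frac{|Z\cap Y|}D-\frac{|Z|}K\right|\le\eta\tag{5}$$
for every union $Z$ of cells of any one model in $\mathcal M$. By Hoeffding's inequality, a uniform $D$-element set is unbalanced with probability at most $2^{k+1}|\mathcal M|e^{-2\eta^2D}\le1/2$.

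Draw $\lfloor K/D\rfloor$ disjoint blocks at random. In expectation at least half are balanced. So there exist disjoint balanced blocks $Q_1,\dots,Q_n$ with
$$n\ge\frac K{4D}\ge\frac{\eta^2R}{12}.$$
Since $R\ge1/c$, a small enough $c$ ensures that $n$ is large enough for §3, that $e^{-n/72}\le\eta$, and that $17T\le P$.

*Step 2: the game.* Take the relay game with $n$ questions. Whenever it would ask a player question $b$, ask her instead an independent uniform element of $Q_b$, with the same answers and payoffs. Questions outside the blocks are never asked. The resulting game $G$ has $O(K^2)$ leaves.

A pure strategy $y$ of $G$ acts as a randomized relay strategy $\bar y$. This strategy has the same header, and it answers $b$ as $y$ answers a uniform element of $Q_b$. Every pure relay strategy arises in this way, so best-response values in the two games agree. A *selection* from $y$ is a pure relay strategy obtained by keeping the header and choosing one representative question in each block.

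*Step 3: the random continuations.* Draw in advance all $T+1$ random continuations for each player and header. Fix a player, a non-resetting header, a model, and a set of its cells containing at least $\eta K/4$ block questions. Assign one of the random continuations to each of these cells. The resulting flags are independent, and each is nonzero with probability $2/3$. So fewer than half of these block questions are flagged with probability at most $e^{-\eta K/72}$.

There are at most $162\,|\mathcal M|\,(T+2)^k\le e^{9cK}$ such choices. Here we used $T+2\le e^{2cR}$, $kR\le K$, $\ln|\mathcal M|\le cK$, and $cK\ge1$. Take $c\le\eta/720$. Then, with probability at least $1-e^{-cK}$, at least half of the block questions are flagged in every choice. We assume this event from now on.

*Step 4: recombination is close to mixing.* Suppose that every selection from every archived oracle response has level $\ell$. We claim that for each available pure strategy $y$ there is a mixture $\tilde y$ of level-$\ell$ relay strategies, all with the header of $y$, such that at each question the answer distributions of $\bar y$ and $\tilde y$ are within total variation $3\eta$.

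This is immediate if $y$ resets. Otherwise, take a model witnessing that $y$ is available. Merge the cells on which $y$ uses random continuations into one part $Z$, and let each remaining cell be a part of its own.

For each part $C$, define a random relay strategy $y^C$ as follows. Independently for each $b$, it uses the answer of $y$ at a uniform element of $C\cap Q_b$. If this intersection is empty and $C\ne Z$, it uses the answer of the response assigned to $C$ at any element of $Q_b$. If the intersection is empty and $C=Z$, it uses any answer.

At question $b$, the strategy $\bar y$ answers as $y^C$ does with probability $|C\cap Q_b|/D$. By (5), choosing $C$ with probability $|C|/K$ instead changes the answer distribution by at most $\eta$. These new weights do not depend on $b$, so they define a mixture of relay strategies. For $C\ne Z$, every realization of $y^C$ is a selection from an oracle response and has level $\ell$.

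It remains to treat $Z$. Put $u=|Z|/K$.

- If $u\le2\eta$, replace $y^Z$ by a fully flagged strategy, which is spoiled. This adds at most $2\eta$ to the distance.
- If $u>2\eta$, then $Z$ contains between $(u-\eta)D$ and $(u+\eta)D$ elements of each block. In particular, it contains at least $\eta K/4$ block questions. By Step 3,
$$\mathbb E\,g(y^Z)\ge\frac12\cdot\frac{u-\eta}{u+\eta}\ge\frac16.$$
By Hoeffding's inequality, $y^Z$ is spoiled except with probability $e^{-n/72}\le\eta$. Replace its unspoiled realizations by a fully flagged strategy. This adds at most $\eta$ to the distance.

This proves the claim. For a mixture $\sigma$ of available strategies, define $\bar\sigma$ and $\tilde\sigma$ by linearity. Each play asks each player one question, and terminal costs lie in $[-B,B]$. So replacing one player's $\bar\sigma$ by $\tilde\sigma$ changes any $\operatorname{cost}_b$, and any average cost, by at most $6B\eta$.

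*Step 5: induction over iterations.* We show that after $i\le T$ iterations, every selection from every archived oracle response has level $17i$. This is vacuous for $i=0$.

Suppose it holds for some $i<T$. Let $x$ be an $\eta$-accurate response, under any header, to a mixture $\sigma$ of available strategies. A reader is asked each block question with probability $1/(nD)\ge1/K$, and payoffs scale costs by $1/(4B)$. So each answer of $x$ in block $Q_b$ minimizes $\operatorname{cost}_b(\cdot,\bar\sigma)$ to within $4B\eta$. By Step 4, it minimizes $\operatorname{cost}_b(\cdot,\tilde\sigma)$ to within
$$4B\eta+12B\eta\le\gamma.$$
Proposition 1 applies to every selection from $x$ and shows that it has level $17(i+1)$.

*Step 6: regret.* Let $(\sigma_1,\sigma_2)$ be a profile of mixtures of strategies available within $T$ iterations. By Steps 4 and 5, $\tilde\sigma_1$ and $\tilde\sigma_2$ are mixtures of strategies of level $P$. By Proposition 2, some player can lower her cost at $(\tilde\sigma_1,\tilde\sigma_2)$ by more than $\varepsilon_1$.

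Returning to $(\bar\sigma_1,\bar\sigma_2)$ changes her current cost by at most $12B\eta$ and her minimum cost by at most $6B\eta$. Her regret in $G$ therefore exceeds
$$\frac{\varepsilon_1-18B\eta}{4B}=\frac{\varepsilon_1}{8B}>\varepsilon_0.\qquad∎$$
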